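# The Exponent 2/3 in Deterministic Complexity Separation Under Mixed Data Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $\mu$-strongly convex federated objective $f+g$ whose two parts, possibly non-convex, belong to different groups of clients. The server's copy of $f$ is $\delta_f$-close in Hessians, while its copy of $g$ is only $\sigma$-close in gradients. Local computation is free. Put $\kappa=\delta_f/\mu$ and $\nu=\sigma^2/(\mu\varepsilon)$, and let $L_\varepsilon$ be the usual logarithmic accuracy factor. Suppose that $\nu\ge\kappa^{2/3}\ge\sqrt\kappa L_\varepsilon$ and that the second group gets $O(\nu)$ rounds. We prove that in high dimension, deterministic first-order methods then need $\kappa^{2/3}$ rounds with the first group, up to logarithmic factors, and that $O(\kappa^{2/3})$ rounds suffice. A randomized method needs only $O(\sqrt\kappa L_\varepsilon)$. A deterministic method can lower the exponent only by contacting the second group more often. An extra factor $\Omega(\log\kappa/\log\log\kappa)$ is necessary for this, and a factor $O(\log^2\kappa)$ restores the square root.

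## 1 Introduction

Training on data spread over many devices is usually limited by communication. The limit is not the same for all devices, since some hold data that the server knows well and others hold data that it has hardly seen. Bylinkin et al. (2026) model this by the problem

$$\min_{x\in\mathbb R^d}\ \big[h(x)=f(x)+g(x)\big].\tag{1}$$

Here $f$ is the average loss of a group $M_f$ with frequent data, and $g$ is the average loss of a group $M_g$ with rare data. The server has its own versions $f_1$ and $g_1$ of the two losses. Their quality can be measured in two ways.

**Definition 1 (Similarity).** Functions $\varphi$ and $\varphi_1$ are *$\delta$-related* if $\|\nabla^2\varphi-\nabla^2\varphi_1\|\le\delta$ everywhere. They are *$\sigma$-close in gradients* if $\|\nabla\varphi-\nabla\varphi_1\|\le\sigma$ everywhere.

For a single group and a $\mu$-strongly convex objective, the first notion leads to $\sqrt{\delta/\mu}\log(1/\varepsilon)$ rounds and the second to $\sigma^2/(\mu\varepsilon)$ rounds. *Complexity separation* asks that each group in (1) pay only for its own dissimilarity.

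The first theorem of Bylinkin et al. charges a term $\sigma^2/(\mu\varepsilon)$, with $\sigma^2$ a variance bound, to both groups. Their other theorems have no such term, but depend polynomially on a Hessian bound $\delta_g$ for the rare group. For rare data, a useful Hessian bound may not exist, while a gradient bound holds for any Lipschitz loss. The natural goal is then to charge $\sqrt{\delta_f/\mu}\log(1/\varepsilon)$ to $M_f$ and to confine $\sigma^2/(\mu\varepsilon)$ to $M_g$.

Gradient sliding does this for convex components. However, the difference $f-f_1$ is not convex in general. This leads to our question:

*How far can the two complexities be separated when only the sum is convex and the rare group is similar only in gradients?*

## 2 Related Works

### 2.1 Composite Optimization

Lan (2016) introduced gradient sliding for a convex $L$-smooth term plus a convex $\sigma$-Lipschitz term. Under strong convexity, this deterministic method uses $O(\sqrt{L/\mu}\log(1/\varepsilon))$ calls to each oracle and $O(\sigma^2/(\mu\varepsilon))$ further subgradients. Later versions cover two smooth terms (Lan and Ouyang, 2016), several terms (Kovalev and Borodich, 2024), and unknown Hölder constants (Wu et al., 2026). All of these assume convex components.

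Kovalev et al. (2022) showed that for two *smooth* terms, the one called less often may be non-convex at no cost. We show that the analogue for a smooth term plus a Lipschitz term is false for deterministic methods.

### 2.2 Similarity

Hessian similarity was used by Shamir et al. (2014). The lower bound for one group is due to Arjevani and Shamir (2015), and Kovalev et al. (2022) attained it. Lin et al. (2023) treated client sampling.

The closest work is that of Bylinkin et al. (2026). With Hessian bounds for both groups, they give randomized methods for non-convex components and a deterministic method for convex $g$. They assert that exact separation needs extra conditions on the components, but do not prove a lower bound.

### 2.3 Lower Bounds

Resisting oracles built from affine functions go back to Nemirovski and Yudin (1983). Woodworth and Srebro (2016) separated deterministic from randomized methods for finite sums. Their gap grows with the number of terms and is a constant for two terms.

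We borrow one device from Kornowski and Shamir (2022), also used by Jordan et al. (2023). A descent direction is chosen orthogonal to the whole run of a deterministic method and is masked near the queries. Those works apply it to non-convex objectives. In our construction the objective is strongly convex, and the mask cancels between $f$ and $g$.

For convex functions, Kornowski and Shamir also bound the cost of finding a small convex combination of gradients inside one ball. They obtain one bound in the accuracy and another in the radius. We need a joint bound, and we need it for many balls at once.

## 3 Our Contribution

Let $\kappa=\delta_f/\mu$, $\nu=\sigma^2/(\mu\varepsilon)$ and $L_\varepsilon=\ln(\mu R^2/\varepsilon)$, where $R$ bounds the initial distance to the solution. Our results hold in the first-order model of Section 4, where the components may be non-convex and the dimension is unrestricted.

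- **Lower bound (main result).** Put $\Lambda=\min\{\kappa^{2/3},\nu\}$. For $B,\nu\ge1$, a deterministic method with at most $B\nu$ rounds with $M_g$ needs at least $\Lambda(2B+\ln\Lambda)^{-O(B)}-1$ rounds with $M_f$. No linear span assumption is made.
- **A matching deterministic method.** For each integer $S\ge1$, we use $O(\sqrt\kappa L_\varepsilon+\min\{(2^{-S}\kappa)^{2/3},\nu\})$ rounds with $M_f$ and $O(\sqrt\kappa L_\varepsilon+S^2\nu)$ rounds with $M_g$.
- **A randomized method.** Sampling one query point per outer step recovers Lan's two rates without convexity of the components.

In the regime $\nu\ge\kappa^{2/3}\ge\sqrt\kappa L_\varepsilon$, these results read as follows.

| Methods | Rounds with $M_g$ | Rounds with $M_f$ |
|---|---|---|
| Randomized | $O(\nu)$ | $O(\sqrt\kappa L_\varepsilon)$ |
| Deterministic | $O(\nu)$ | $\tilde\Theta(\kappa^{2/3})$ |
| Deterministic | $\nu\cdot o(\log\kappa/\log\log\kappa)$ | at least $\kappa^{2/3-o(1)}$ |
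| Deterministic | $O(\nu\log^2\kappa)$ | $O(\sqrt\kappa L_\varepsilon)$ |

## 4 Setting

### 4.1 Notation

We write $p=f-f_1$ and $q=g-g_1$. The functions $f,g,f_1,g_1$ are twice continuously differentiable. The server knows $f_1$, $g_1$ and the parameters $\mu,\delta_f,\sigma,R,\varepsilon$. Its own computation is free and exact.

In a *round* with $M_f$, the server names a point $x$ and receives $f(x)$ and $\nabla f(x)$. Rounds with $M_g$ are defined in the same way. The group and the point may depend arbitrarily on earlier replies.

A method has *budget* $(N_f,N_g)$ if, on every admissible problem in every dimension, it uses at most these numbers of rounds and returns $\hat x$ with $h(\hat x)-h(x_*)\le\varepsilon$. For randomized methods, the error is taken in expectation. The symbols $C,C_0,C_1$ and the constants in $O(\cdot)$ are absolute.

### 4.2 Assumptions

**Assumption 1.** The function $h$ is $\mu$-strongly convex. Its minimizer $x_*$ lies within distance $R$ of the starting point $0$, and $\mu R^2\ge4\varepsilon$.

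**Assumption 2.** The functions $f$ and $f_1$ are $\delta_f$-related, with $\delta_f\ge\mu$.

**Assumption 3.** The functions $g$ and $g_1$ are $\sigma$-close in gradients.

Strong convexity and Assumption 2 are as in Bylinkin et al. (2026). Assumption 3 replaces both their bound on $\delta_g$ and their variance condition. The choice $f_1=\frac\mu2\|x\|^2$, $g_1=0$ gives the classical sliding problem with convexity required only of the sum.

## 5 Complexity Separation via Random Probing

We begin with the inner solver, a form of dual averaging (Nesterov, 2009). It applies to any convex $\varphi$ such that the server knows $\varphi-q$. Put $P_t=t(t+1)/2$.

**Algorithm 1:** $\texttt{Stage}(\varphi,c,\beta,T)$

1. Set $r_0=0$.
2. For $t=1,\dots,T$:
   - choose $x_t\in\arg\min_x\big[t(\varphi-q)(x)+P_{t-1}\langle r_{t-1},x\rangle+\frac{\beta P_t}2\|x-c\|^2\big]$;
   - query $M_g$ at $x_t$ and set $r_t=(P_{t-1}r_{t-1}+t\nabla\varphi(x_t))/P_t$.
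3. Return the distribution $\pi$ that gives mass $t/P_T$ to $x_t$.

The minimum exists because $\varphi$ is convex and $q$ is Lipschitz. In our applications it is an ordinary proximal step whenever $f_1+g_1$ is convex. We write $\bar x(\pi)$ for the mean of $\pi$.

The outer loop is the accelerated extragradient scheme of Monteiro and Svaiter (2013) and Kovalev et al. (2022). It needs the average of $\nabla h$ over $\pi$. The server knows the average of $\nabla(f_1+g)$, but it can afford only one more value of $\nabla p$. We call the point where this value is taken the *probe*.

**Algorithm 2:** $\texttt{Phase}(x,n,T,S)$

1. Set $\beta=\mu n^2/256$, $A_0=0$ and $\bar x_0=z_0=x$.
2. For $k=1,\dots,n$:
   - set $a_k=k/(8\beta)$, $A_k=A_{k-1}+a_k$ and $y_k=(A_{k-1}\bar x_{k-1}+a_kz_{k-1})/A_k$;
   - query $M_f$ at $y_k$ and define
     $$\varphi_k=f_1+g+\langle\nabla p(y_k),\cdot\rangle+\tfrac{\delta_f}2\|\cdot-y_k\|^2,\qquad\Phi_k=\varphi_k+\tfrac\beta2\|\cdot-y_k\|^2;$$
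   - set $\pi\leftarrow\texttt{Stage}(\varphi_k,y_k,\beta,T)$;
   - for $s=1,\dots,S-1$, set $\pi\leftarrow\texttt{Stage}(\Phi_k,\bar x(\pi),2^s\beta,T)$;
   - set $\bar x_k=\bar x(\pi)$, and choose the probe $\tilde x_k\sim\pi$ (**Option R**) or $\tilde x_k=\bar x_k$ (**Option D**);
   - query $M_f$ at $\tilde x_k$, and set $\hat G_k=\mathbb E_\pi\nabla(f_1+g)+\nabla p(\tilde x_k)$ and $z_k=z_{k-1}-a_k\hat G_k$.
3. Return $\bar x_n$.

**Theorem 1.** Under Assumptions 1–3, restarting Algorithm 2 with Option R and $S=1$ gives a randomized method with budget

$$N_f=O(\sqrt\kappa L_\varepsilon),\qquad N_g=O(\sqrt\kappa L_\varepsilon+\nu).$$

The proof is in Appendix B.

### 5.1 Discussion

The term $\nu$ does not appear in $N_f$. The random probe makes the estimate of $\mathbb E_\pi\nabla p$ unbiased. A random inner iterate plays a related role in Katyusha X (Allen-Zhu, 2018a).

## 6 Complexity Separation via Recentering

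With Option D, the estimate has a bias of at most $\delta_f$ times the spread of $\pi$. Each additional stage halves our bound on this spread. Geometrically growing regularization comes from Allen-Zhu (2018b) and Davis and Drusvyatskiy (2018). Unlike them, we discard the regularizers of the intermediate stages.

**Theorem 2.** Let $S\ge1$ be an integer. Under Assumptions 1–3, restarting Algorithm 2 with Option D gives a deterministic method with budget

$$N_f=O\Big(\sqrt\kappa L_\varepsilon+\min\big\{(2^{-S}\kappa)^{2/3},\nu\big\}\Big),\qquad N_g=O\big(\sqrt\kappa L_\varepsilon+S^2\nu\big).$$

The proof is in Appendix B.

### 6.1 Discussion

With $n$ outer steps and $O(\nu)$ rounds with $M_g$, the spread in the last phase is $O(n^{-3/2}\sqrt{\varepsilon/\mu})$. The outer loop tolerates a bias of order $\sqrt{\mu\varepsilon}$. The analysis therefore asks for $n^{3/2}\gtrsim\kappa$. The next section shows that every deterministic method faces this constraint, up to logarithms.

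## 7 Limits of Deterministic Complexity Separation

**Theorem 3.** Let $B,\nu\ge1$ and $\Lambda=\min\{\kappa^{2/3},\nu\}$. Under Assumptions 1–3, every deterministic method with $N_g\le B\nu$ has

$$1+N_f\ \ge\ \frac{\Lambda}{(2B+\ln\Lambda)^{CB}}.$$

This holds already for infinitely differentiable problems with $f_1=\frac\mu2\|x\|^2$ and $g_1=0$, in dimension $O(B\nu+N_f)$.

**Corollary 1.** Under Assumptions 1–3, let $\nu\ge\kappa^{2/3}\ge\sqrt\kappa L_\varepsilon$, and consider deterministic methods.

1. For every sufficiently large constant $B$, the least $N_f$ compatible with $N_g\le B\nu$ is $\tilde\Theta(\kappa^{2/3})$.
2. For each $\gamma>0$ there is $c_\gamma>0$ such that, for large $\kappa$, the bound $N_f\le\kappa^{2/3-\gamma}$ forces $N_g\ge c_\gamma\,\nu\ln\kappa/\ln\ln\kappa$.
3. The budget $N_f=O(\sqrt\kappa L_\varepsilon)$, $N_g=O(\nu\ln^2\kappa)$ is attainable.

If the frequent group also lacks a Hessian bound, no finite budget for the rare group helps.

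**Proposition 1.** There is an absolute constant $C$ with the following property. Keep Assumptions 1 and 3, and replace Assumption 2 by $\|\nabla p\|\le C\sqrt{\mu\varepsilon}$. Then every deterministic method with a finite budget has $1+N_f\ge\nu/C$.

The proofs are in Appendices C–E. They have two steps.

First, a gradient of $g$ taken far from every query to $M_f$ certifies nothing, because $p$ can hide a descent direction there. A successful method must therefore collect its evidence inside $N_f$ small balls.

Second, we build a convex resisting oracle for which no such family of balls contains enough evidence. This is the main construction. It has to cope with a method that returns to old points and recovers old gradients by tiny perturbations.

### 7.1 Discussion

Convexity of $g$ alone does not remove the obstruction. Moving $\frac{\delta_f}2\|x\|^2$ from $f,f_1$ to $g,g_1$ in the hard instance of Theorem 3 makes $g$ and $g_1$ convex. It leaves $h$, $p$, $q$ and $f_1+g_1$ unchanged.

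Theorem 3 says nothing about the case where $f$ and $g$ are both convex. It also gives no control of $\delta_g$ in terms of the other parameters. Finally, our bounds determine the exponent $2/3$, but they place the overhead needed to beat it only between $\log\kappa/\log\log\kappa$ and $\log^2\kappa$.

## A Auxiliary Lemmas

For a finitely supported distribution $\pi$ with mean $\bar x$, put

$$V=\mathbb E_\pi\|x-\bar x\|^2,\qquad r(\varphi)=\mathbb E_\pi\nabla\varphi(x),\qquad\Delta(\varphi)=\mathbb E_\pi\langle\nabla\varphi(x),x-\bar x\rangle.$$

If $\varphi$ is convex, monotonicity of its gradient gives $\Delta(\varphi)\ge0$. Averaging its tangent planes and applying Jensen's inequality gives

$$\varphi(u)\ge\varphi(\bar x)+\langle r(\varphi),u-\bar x\rangle-\Delta(\varphi)\qquad\text{for all }u.\tag{2}$$

In Appendices A and B we write $E=2\sigma^2/T$.

**Lemma 1.** The output of $\texttt{Stage}(\varphi,c,\beta,T)$ satisfies

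$$\Delta(\varphi)+\frac\beta2V+\frac1{2\beta}\|r(\varphi)+\beta(\bar x-c)\|^2\le\frac E\beta.\tag{3}$$

*Proof.* Let

$$\Theta_t=\sum_{i\le t}i\Big[\langle\nabla\varphi(x_i),x_i-c\rangle+\frac\beta2\|x_i-c\|^2\Big]+\frac{P_t}{2\beta}\|r_t\|^2.$$

The left side of (3) equals $\Theta_T/P_T$. Optimality of $x_t$ gives $\beta(x_t-c)=e-r_t$, where $e=(t/P_t)\nabla q(x_t)$. With $v=r_t-r_{t-1}$, we also have $t(\nabla\varphi(x_t)-r_t)=P_{t-1}v$. Substituting both identities,

$$2\beta(\Theta_t-\Theta_{t-1})=2P_{t-1}\langle v,e\rangle-P_{t-1}\|v\|^2+t\|e\|^2\le P_t\|e\|^2\le2\sigma^2.$$

Thus $\Theta_T/P_T\le T\sigma^2/(\beta P_T)\le E/\beta$. ∎

**Lemma 2.** In step $k$ of Algorithm 2, the final distribution satisfies

$$\|r(\Phi_k)\|^2\le10SE,\qquad\Delta(\Phi_k)\le\frac{2E}\beta,\qquad V\le\frac{8E}{4^S\beta^2}.$$

*Proof.* By Assumption 2, $\varphi_k-h$ is convex. Hence $\varphi_k$ and $\Phi_k$ are convex. Let $\bar x^s,V^s,r^s,\Delta^s$ refer to the function $\Phi_k$ and the output of stage $s=0,\dots,S-1$. Put $\beta_s=2^s\beta$.

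In stage $0$ we have $r^0=r(\varphi_k)+\beta(\bar x^0-y_k)$ and $\Delta^0=\Delta(\varphi_k)+\beta V^0$. Therefore (3) gives $\|r^0\|^2\le2E$. For every $s\ge0$, it also gives $\Delta^s\le2E/\beta_s$ and $V^s\le2E/\beta_s^2$.

For $s\ge1$, let $v=\bar x^s-\bar x^{s-1}$. Apply (2) for stage $s$ at $u=\bar x^{s-1}$ and for stage $s-1$ at $u=\bar x^s$. Adding the results gives

$$\langle r^{s-1},v\rangle\le\langle r^s,v\rangle+\Delta^s+\Delta^{s-1}.$$

Together with (3), this yields

$$\langle r^{s-1},v\rangle+\frac{\beta_s}2\|v\|^2+\frac{\|r^s\|^2}{2\beta_s}\le\frac E{\beta_s}+\Delta^{s-1}\le\frac{5E}{\beta_s}.$$

The first two terms sum to at least $-\|r^{s-1}\|^2/(2\beta_s)$. Hence $\|r^s\|^2\le\|r^{s-1}\|^2+10E$, and the claims follow at $s=S-1$. ∎

## B Proofs of Theorems 1 and 2

**Lemma 3.** Run $\texttt{Phase}(x,n,T,S)$ with

$$\mathbb E\|x-x_*\|^2\le Q^2,\qquad n\ge46\sqrt\kappa,\qquad nT\ge\frac{2^{21}S\sigma^2}{\mu^2Q^2}.$$

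For Option D, assume also that $x$ is deterministic and that either $T=1$ or $n^{3/2}\ge256\kappa2^{-S}$. Then

$$\mathbb E[h(\bar x_n)-h(x_*)]\le\mu Q^2/16,\qquad\mathbb E\|\bar x_n-x_*\|^2\le Q^2/8.$$

*Proof.* The parameters satisfy $\beta\ge8\delta_f$, $a_k^2\le A_k/(4\beta)$ and $16/\mu\le A_n\le32/\mu$.

Fix $k$, and let $\mathbb E_k$ be the expectation over the $k$-th probe. Put

$$G=\mathbb E_\pi\nabla h,\qquad v=\bar x_k-y_k,\qquad\omega=\|r(\Phi_k)\|+\delta_f\sqrt V.$$

Lemma 2 gives $\omega^2\le21SE$. By the definition of $\Phi_k$,

$$\hat G_k=r(\Phi_k)-(\beta+\delta_f)v+\nabla p(\tilde x_k)-\nabla p(y_k).$$

The vector $G$ is the average of this expression over $\tilde x_k\sim\pi$. Assumption 2 therefore gives, for both options,

$$\|G+\beta v\|\le\tfrac\beta4\|v\|+\omega,\qquad\mathbb E_k\|\hat G_k\|^2\le\big(\tfrac{5\beta}4\|v\|+\omega\big)^2\le4\beta^2\|v\|^2+2\omega^2.$$

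It follows that

$$-\langle G,v\rangle\ge\frac\beta2\|v\|^2-\frac{\omega^2}\beta\ge\frac{\mathbb E_k\|\hat G_k\|^2}{8\beta}-\frac{5\omega^2}{4\beta}.$$

Since $\Phi_k-h$ is convex, $\Delta(h)\le\Delta(\Phi_k)\le2E/\beta$. Applying (2) to $h$ now gives

$$h(u)\ge h(\bar x_k)+\langle G,u-y_k\rangle+\frac{\mathbb E_k\|\hat G_k\|^2}{8\beta}-\frac{30SE}\beta.$$

Take $u=\bar x_{k-1}$ with weight $A_{k-1}$ and $u=x_*$ with weight $a_k$, and expand $\|z_k-x_*\|^2$. For $\Psi_k=A_k(h(\bar x_k)-h(x_*))+\frac12\|z_k-x_*\|^2$, we obtain

$$\mathbb E_k\Psi_k\le\Psi_{k-1}+\frac{30SEA_k}\beta+a_k\|\mathbb E_k\hat G_k-G\|\,\|z_{k-1}-x_*\|.$$

By the condition on $nT$, the middle terms sum to at most $Q^2/4$. The last term vanishes for Option R, and also when $T=1$. In these cases $\mathbb E\Psi_n\le Q^2$.

In the remaining case, Lemma 2 and the condition on $nT$ give $\sqrt V\le2^{-S}n^{-3/2}Q$. Hence

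$$\|\hat G_k-G\|\le\delta_f\sqrt V\le Q/(8A_n).$$

By induction on $k$, we get $\Psi_k\le Q^2/2+Q^2/4+\sqrt2Q^2/8\le Q^2$.

In all cases, the claims follow from $A_n\ge16/\mu$ and strong convexity. ∎

We run phases $j=\lceil\log_2(\mu R^2/\varepsilon)\rceil,\dots,1,0$ with $Q_j^2=2^j\varepsilon/\mu$, each started from the previous output. Put $\nu_j=\sigma^2/(\mu^2Q_j^2)=2^{-j}\nu$. A phase with $n_j$ steps and $S_j$ stages uses $T_j=\lceil2^{21}S_j\nu_j/n_j\rceil$. It costs $2n_j$ rounds with $M_f$ and $O(S_jn_j+S_j^2\nu_j)$ rounds with $M_g$. If Lemma 3 applies in every phase, the final error is at most $\varepsilon$.

**Proof of Theorem 1.** Take $S_j=1$ and $n_j=\lceil46\sqrt\kappa\rceil$, and sum the costs over $j$. ∎

**Proof of Theorem 2.** Let $n_j'=\lceil46\sqrt\kappa+(256\kappa2^{-S-j})^{2/3}\rceil$.

- If $n_j'<\nu_j$, take $n_j=n_j'$ and $S_j=S+j$.
- Otherwise, take $n_j=\lceil46\sqrt\kappa+2^{21}\nu_j\rceil$ and $S_j=1$, so that $T_j=1$.

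Lemma 3 applies in both cases. The phase costs $O(\sqrt\kappa+\min\{(2^{-S-j}\kappa)^{2/3},\nu_j\})$ rounds with $M_f$ and $O(\sqrt\kappa+(S+j)^2\nu_j)$ rounds with $M_g$. Summing over $j$ gives the theorem. ∎

## C From a Resisting Oracle to a Hard Problem

Consider the following game in $\mathbb R^d$ with $d\ge3m$. A player names distinct points $x_1,\dots,x_m$ one at a time. An oracle answers each $x_t$ with an affine function $\ell_t$.

**Definition 2.** The oracle is *$(m,n,G,W,\rho)$-resisting* if every play has the following two properties.

**(a)** For all $t$, we have $\ell_t(x_t)=\max_{\tau\le m}\ell_\tau(x_t)\ge0$, $\ \ell_t(0)\le1$ and $\|\nabla\ell_t\|\le G$.

**(b)** For any points $y_1,\dots,y_n$, there is $w$ with $\|w\|\le W$ such that $\langle\nabla\ell_t,w\rangle\ge0$ for all $t$, and $\langle\nabla\ell_t,w\rangle\ge1$ whenever $\min_i\|x_t-y_i\|\le\rho$.

**Lemma 4.** Suppose that an $(m,n,G,W,\rho)$-resisting oracle exists in dimension $d=3m+n+2$, and that

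$$\nu\ge C_0(1+GW)^2,\qquad\kappa\ge C_0\frac W\rho\ln(3n).$$

Then no deterministic method has a budget with $N_f\le n$ and $N_g<m$.

*Proof.* Rescaling arguments and values preserves $\kappa$, $\nu$ and $\mu R^2/\varepsilon$. We may therefore assume that $\varepsilon=1/4$ and $\mu=1/(16W^2)$. Put

$$f_1=\frac\mu2\|x\|^2,\qquad g_1=0,\qquad\zeta(x)=\frac{\sqrt{1+\|x\|^2}}{8\sqrt{1+8W^2}}.$$

The function $\zeta$ is strictly convex and $(1/W)$-Lipschitz.

*The simulation.* Answer every round with $M_f$ by the value and gradient of $f_1$. Pass each new point $x_t$ sent to $M_g$ to the oracle, and answer by the value and gradient of

$$b_t=\ell_t+\zeta(x_t)+\langle\nabla\zeta(x_t),\cdot-x_t\rangle.$$

A repeated point receives its old answer. Pass the output $\hat x$ to the oracle as well if it is new, and pad the play to $m$ distinct points. Let $y_1,\dots,y_n$ include all the queries to $M_f$, and take $w$ from (b). Choose a unit vector $u$ orthogonal to $w$ and to all $x_t$, $y_i$ and $\nabla\ell_t$.

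*The mask.* Let $\lambda=\ln(3n)$ and $s=\rho/\lambda$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[1,\infty)$. Define

$$\alpha_i(x)=\frac{\lambda\|x-y_i\|^2}{\rho^2},\qquad Z=\sum_{i=1}^ne^{-\alpha_i},\qquad\phi=\chi(Z).$$

Then $\phi(y_i)=0$, and $\phi(x)=1$ if $x$ is at distance at least $\rho$ from every $y_i$.

The derivatives of $\phi$ vanish unless $1/3\le Z\le1$. In that range, Jensen's inequality gives $\sum_i\alpha_ie^{-\alpha_i}\le Z\ln(n/Z)\le\lambda$. Consequently,

$$\|\nabla Z\|\le\frac{2\sqrt\lambda}\rho\sum_i\sqrt{\alpha_i}\,e^{-\alpha_i}\le\frac2s,\qquad\|\nabla^2Z\|\le\frac\lambda{\rho^2}\sum_i(2+4\alpha_i)e^{-\alpha_i}\le\frac6{s^2}.$$

Set $p(x)=\frac sW\,\phi(x)\sin(\langle u,x\rangle/s)$. The chain and product rules give

$$\|\nabla p\|\le\frac CW,\qquad\|\nabla^2p\|\le\frac{C\lambda}{W\rho}.\tag{4}$$

On the hyperplane $u^\perp$ we have $p=0$ and $\nabla p=\phi u/W$.

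*The objective.* Let

$$F_0(x)=\max\Big\{-1,\ \max_t\big[b_t(x)+\phi(x_t)\langle u,x\rangle/W\big]\Big\}.$$

By (a) and strict convexity of $\zeta$, the $t$-th affine function is the unique maximum near $x_t$. Convolve $F_0$ with a symmetric smooth probability density of sufficiently small support. The result $F$ is smooth, convex and $(G+2/W)$-Lipschitz. It satisfies $-1\le F\le F_0+1/8$ and agrees with $F_0$ near every $x_t$. Define

$$f=f_1+p,\qquad g=F-p,\qquad\text{so that}\qquad h=F+\frac\mu2\|x\|^2.$$

At each $y_i$, the value and gradient of $f$ equal those of $f_1$. At each $x_t$, the terms $\phi(x_t)u/W$ cancel, so the value and gradient of $g$ equal those of $b_t$. The simulation is therefore the actual run of the method on this problem.

*The error.* Let $x^\circ=-2w-2Wu$. Then $\|x^\circ\|^2\le8W^2$, so $\zeta(x^\circ)\le1/8$. For each $t$, the numbers $\langle\nabla\ell_t,w\rangle$ and $\phi(x_t)$ are nonnegative, and one of them is at least $1$. Hence

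$$b_t(x^\circ)+\frac{\phi(x_t)\langle u,x^\circ\rangle}W\le1-2\langle\nabla\ell_t,w\rangle+\frac18-2\phi(x_t)\le-\frac78.$$

Thus $h(x^\circ)\le-7/8+1/8+1/4=-1/2$, while $h(\hat x)\ge0$ by (a). The error exceeds $\varepsilon$.

*Admissibility.* The function $h$ is $\mu$-strongly convex. Since $F\ge-1$ and $h(x_*)\le-1/2$, we have $\mu\|x_*\|^2\le1=4\varepsilon$. This verifies Assumption 1.

Our normalization gives $\delta_f=\kappa/(16W^2)$ and $\sigma=\sqrt\nu/(8W)$. For large $C_0$, Assumptions 2 and 3 follow from (4) and the bound $\|\nabla g\|\le G+(2+C)/W$. ∎

## D Construction of the Resisting Oracle

**Lemma 5.** Let $D\ge2$ and $n\ge1$ be integers, and let $\Gamma=(D+\ln n)^{C_1D}$. For every $m\ge\Gamma n$ and $d\ge3m$, there is an $(m,n,G,W,\rho)$-resisting oracle with

$$G=4\sqrt D,\qquad W=\frac{8\sqrt m}D,\qquad\rho=\frac{\sqrt m}{\Gamma n^{3/2}}.$$

The classical oracle gives $GW=\sqrt m$. Lemma 5 gains a factor of order $\sqrt D$, because (b) concerns only the queries inside $n$ balls.

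We sort the replies into cells at the leaves of a tree. Wherever two branches nearly tie, a third branch lies above them, so a small ball sees few cells. The third branch is built recursively from averages of the first two. After $O(D)$ such averaging levels, its replies are all handled by one short vector. The notation below is local to this appendix.

### D.1 Parameters

Let $c=\lceil2\log_2D\rceil$. Let $K$ be the least positive integer such that, with $H=K+2Dc$,

$$2^K\ge nD^2(2H)^{2D}.$$

Define

$$T=\Big\lfloor\frac m{2^K}\Big\rfloor+1,\quad\theta=\frac1{2H},\quad u_0=\frac1{K2^K},\quad u_{i+1}=\frac{\theta u_i}{2^{c+1}H},\quad\eta=u_{2D}.$$

We have $K=O(D^2+\ln n)$, and minimality gives $2^K\le2nD^2(2H)^{2D}$. Thus both $2^K$ and $1/\eta$ are at most $n(D+\ln n)^{O(D)}$. For large $C_1$, it follows that

$$T\ge D,\qquad\frac m{2^K}<T\le\frac{2m}{2^K},\qquad\rho\le\frac{\eta\sqrt T}{2(D+1)}.\tag{5}$$

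A *fresh* vector is one orthogonal to all queries so far, including the current one, and to all earlier fresh vectors. We use fresh vectors $e_t$ of length $1$ and $z_j$ of length $T^{-1/2}$. At most $2m$ are needed, so the dimension suffices. We identify a vector with the linear function that it defines.

Every slope below is a linear combination of fresh vectors. The *weight* of an affine function is the linear functional of its slope defined by $\operatorname{wt}(e_t)=2$ and $\operatorname{wt}(z_j)=1$.

### D.2 The Tree

Each node has a *height* $k$ and a *generation* $i$, and we call $(k,i)$ its type. The root has type $(K,0)$. A node of height $0$ is a *cell*. A node $v$ of type $(k,i)$ with $k\ge1$ has three children:

- a left child $v_{\mathsf l}$ and a right child $v_{\mathsf r}$, both of type $(k-1,i)$;
- a middle child $v_{\mathsf m}$ of type $(k+c,i+1)$.

The *own cells* of $v$ are the $2^k$ cells reached from $v$ by left and right steps only.

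Each cell holds a list of stored affine functions and is either *open* or *closed*. Initially all cells are open and empty. A cell $j$ receives a fresh vector $z_j$ when it closes. A node is *full* if all its own cells are closed.

The root is *active*. If $v$ is active, so is $v_{\mathsf l}$. The children $v_{\mathsf r}$ and $v_{\mathsf m}$ become active when $v_{\mathsf l}$ is full. Only active cells will be modified, and only finitely many nodes are active at any time.

Each active node has finite sets $\operatorname{In}(v)$ and $\operatorname{Out}(v)$ of affine functions, determined by the current state. We set $\operatorname{In}(\mathrm{root})=\{1\}$. For a cell $j$,

$$\operatorname{Out}(j)=\begin{cases}\operatorname{In}(j)\cup\{A:A\text{ is stored in }j\}&\text{if }j\text{ is open},\\ \{A+z_j:A\text{ is stored in }j\}&\text{if }j\text{ is closed}.\end{cases}$$

For any other node $v$, of type $(k,i)$, the set $\operatorname{Out}(v)$ is the union of the outputs of its active children. Their inputs are

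$$\begin{aligned}\operatorname{In}(v_{\mathsf l})&=\operatorname{In}(v),\\ \operatorname{In}(v_{\mathsf r})&=\operatorname{In}(v)-(k+1)2^{k-1}u_i,\\ \operatorname{In}(v_{\mathsf m})&=(1-\theta)\operatorname{Out}(v_{\mathsf l})+\theta\operatorname{Out}(v_{\mathsf r})+\theta2^ku_i.\end{aligned}$$

The last line is a Minkowski sum. All slopes in these sets are nonnegative combinations of the $z_j$. We write $I_v(x)$ and $O_v(x)$ for the maxima of $\operatorname{In}(v)$ and $\operatorname{Out}(v)$ at $x$.

**Claim 1.** If $v$ is active, has type $(k,i)$ and is not full, then $O_v\ge I_v-k2^ku_i$.

*Proof.* This is clear for $k=0$. If $v_{\mathsf l}$ is not full, apply induction to it. Otherwise $v_{\mathsf r}$ is active and not full, and we apply induction to $v_{\mathsf r}$, using $(k+1)2^{k-1}+(k-1)2^{k-1}=k2^k$. ∎

**Claim 2.** Storing a member of $\operatorname{Out}(j)$ in an open cell $j$ changes none of the sets. Closing $j$ does not increase $O_{\mathrm{root}}(x)$ at any $x\perp z_j$.

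*Proof.* The first statement is immediate. For the second, evaluate all functions at $x$, and let primes denote the state after closing. We show that $I'_v\le I_v$ implies $O'_v\le O_v$, by induction up the previously active tree.

This is clear for cells. If no child of $v$ is newly activated, apply the induction hypothesis to its active children in the order left, right, middle.

Otherwise $v_{\mathsf l}$ has just become full, and $O'_{v_{\mathsf l}}\le O_{v_{\mathsf l}}$ by induction. The two new subtrees have not been modified, so their outputs equal their inputs. Claim 1, applied to $v_{\mathsf l}$ before the closing, gives

$$O'_{v_{\mathsf r}}\le I_v-(k+1)2^{k-1}u_i\le O_{v_{\mathsf l}}-2^ku_i.$$

The definition of $\operatorname{In}(v_{\mathsf m})$ then gives $O'_{v_{\mathsf m}}\le O_{v_{\mathsf l}}$. Hence $O'_v\le O_{v_{\mathsf l}}=O_v$. ∎

For a set $J$ of cells, let $\omega_J(A)$ be the sum of the coefficients of the vectors $z_j$, $j\in J$, in $\nabla A$. Our oracle will store in a cell only members of that cell's current output.

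**Claim 3.** Let $v$ have height $k$, and suppose that every function ever in $\operatorname{In}(v)$ has $\omega_J\ge a$.

1. Every function ever in an input or output of $v$ or of a descendant of $v$ has $\omega_J\ge a$.
2. Suppose also that $J$ contains the own cells of $v$. Then the bound $\omega_J\ge a+(1-\theta)^k$ holds on $\operatorname{Out}(v)$ whenever $v$ is full. For $k\ge1$, it also holds on $\operatorname{In}(v_{\mathsf m})$ whenever $v_{\mathsf m}$ is active.

*Proof.* The bound in part 1 is preserved by storing, by convex combinations, and by adding constants or vectors $z_j$.

For part 2, use induction on $k$. A closed cell adds its own $z_j$, which settles $k=0$. Now let $k\ge1$. If $v_{\mathsf m}$ is active, then $v_{\mathsf l}$ is full. Every member of $\operatorname{In}(v_{\mathsf m})$ therefore has

$$\omega_J\ge(1-\theta)\big(a+(1-\theta)^{k-1}\big)+\theta a=a+(1-\theta)^k.$$

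Part 1, applied to $v_{\mathsf m}$, extends this bound to $\operatorname{Out}(v_{\mathsf m})$. If $v$ is full, induction covers the other two children. ∎

### D.3 The Replies

Besides the tree, the oracle keeps a list $\Sigma$ of vectors, initially containing only $0$. At any moment, define

$$U(x)=\max\Big\{O_{\mathrm{root}}(x)+\max_{s\in\Sigma}\langle s,x\rangle,\ \max_{\text{replies }\ell\text{ so far}}\ell(x)\Big\}.$$

The list $\Sigma$ carries the steep parts of the replies. A small perturbation of a query can change the maximizing $s$, but it has little effect on the values in the tree.

The query $x_t$ is handled as follows.

1. If an earlier reply attains $U(x_t)$, repeat it and stop.
2. Otherwise choose an active cell $j$, a function $A\in\operatorname{Out}(j)$ and $s\in\Sigma$ with $A(x_t)+\langle s,x_t\rangle=U(x_t)$. Take a fresh $e_t$ and reply $\ell_t=A+s+e_t$.
3. If $\operatorname{wt}(\ell_t)\ge D$, call the reply *heavy* and stop.
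4. Otherwise call it *light*, put $j(t)=j$, and append $s_t=s+e_t$ to $\Sigma$. If $j$ is open, append $A$ to its list. In that case we say that $t$ is *stored in $j$*.
5. If $t$ is the $T$-th index stored in $j$, close $j$ with a fresh $z_j$. For each $\tau$ stored in $j$, replace $s_\tau$ by $s_\tau-z_j$.

Step 5 moves $z_j$ from one summand of a reply to the other. Hence every light reply created at time $t$ has, at all later times, a representation

$$\ell_t=A_t+s_t,\qquad A_t\in\operatorname{Out}(j(t)),\quad s_t\in\Sigma.\tag{6}$$

*The vectors in $\Sigma$.* By induction, each is a sum of terms with distinct indices $\tau$. Each term is either $e_\tau$, or $e_\tau-z_j$ with $\tau$ stored in $j$. Every term has weight at least $1$. Only light replies extend $\Sigma$, and $\operatorname{wt}(A)\ge0$, so each sum has fewer than $D$ terms.

*The functions in the tree.* Every stored function has weight less than $D$. Thus all inputs and outputs have weight at most $D+1$, and

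$$\text{all inputs and outputs are }\tfrac{D+1}{\sqrt T}\text{-Lipschitz.}\tag{7}$$

*The active generations.* A node of generation $i\le2D$ has height $k\le H$, so $(1-\theta)^k\ge1/2$. Apply Claim 3 with $J$ the set of all cells. By induction, the inputs and outputs in generation $i\le2D$ have weight at least $i/2$. Nothing is therefore stored in generation $2D$, and no later generation becomes active.

### D.4 Proof of Property (a)

By Claim 2 and freshness, handling $x_t$ does not increase $U$ at any of the points $0,x_1,\dots,x_t$. Also, $\ell_t(x_t)$ equals the value of $U(x_t)$ at the time of the query, and $U$ dominates every reply made so far. In the final state we therefore have

$$\ell_t(x_t)=U(x_t)=\max_\tau\ell_\tau(x_t),\qquad\ell_t(0)\le U(0)\le1.\tag{8}$$

At most $m/T<2^K$ cells are closed, so the root is never full. Claim 1 gives $O_{\mathrm{root}}\ge1-K2^Ku_0=0$. Since $0\in\Sigma$, we get $\ell_t(x_t)\ge0$.

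Finally, the description of $\Sigma$, together with (7) and $T\ge D$, gives

$$\|\nabla\ell_t\|\le\sqrt D+\frac{2D+1}{\sqrt T}\le4\sqrt D.$$

### D.5 Proof of Property (b)

We work in the final state. Call a node *spent* if its middle child is full. Call an active cell $j$ *visible at $y$* if $O_j(y)\ge O_{\mathrm{root}}(y)-\eta$.

*Few cells are visible.* Suppose that $v$ has type $(k,i)$, is not spent, and has three active children. Then $i<2D$ and $k+c\le H$, so $(k+c)2^{k+c}u_{i+1}\le\theta2^{k-1}u_i$. Claim 1 for $v_{\mathsf m}$ gives

$$O_{v_{\mathsf m}}\ge\min\{O_{v_{\mathsf l}},O_{v_{\mathsf r}}\}+\theta2^{k-1}u_i>\min\{O_{v_{\mathsf l}},O_{v_{\mathsf r}}\}+\eta.$$

Thus the left and right subtrees of a node that is not spent cannot both contain cells visible at $y$.

Consider a cell visible at $y$ with no spent ancestor. Its path from the root is then determined by the positions of its middle steps. The path has at most $2D$ middle steps and at most $H$ other steps. So there are at most $(H+2D+1)^{2D}\le(2H)^{2D}$ such cells.

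*Spent nodes have few own cells.* A spent node of height $k$ has $2^k$ own cells, while its middle child has $2^{k+c}$ closed own cells. Distinct middle children have disjoint sets of own cells. Hence spent nodes have at most $2^{-c}m/T\le m/(D^2T)$ own cells in total.

*The vector $w$.* Given $y_1,\dots,y_n$, let $J$ consist of

- all own cells of spent nodes, and
- all cells that are visible at some $y_i$ and have no spent ancestor.

By (5) and the choice of $K$,

$$T|J|\le\frac m{D^2}+Tn(2H)^{2D}\le\frac{3m}{D^2}.$$

With the convention $z_j=0$ for open cells, define

$$w_0=2\sum_te_t+T\sum_jz_j,\qquad w_j=Tz_j+\sum_{\tau\text{ stored in }j}e_\tau,\qquad w=\frac{w_0}D+2\sum_{j\in J}w_j.$$

The sums in $w_0$ run over all fresh vectors that were created. We have $\|w_0\|^2\le5m$. The vectors $w_j$, $j\in J$, are mutually orthogonal and satisfy $\|w_j\|^2\le2T$. Therefore

$$\|w\|\le(\sqrt5+2\sqrt6)\frac{\sqrt m}D\le W.$$

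*The inequalities.* Each reply's slope is a nonnegative combination of vectors of three kinds: $z_j$, $e_\tau$, and $e_\tau-z_j$ with $\tau$ stored in $j$. Each of these has a nonnegative inner product with $w_0$ and with every $w_{j'}$. Hence $\langle\nabla\ell_t,w\rangle\ge0$ for all $t$.

Now suppose that $\|x_t-y_i\|\le\rho$, and let $\tau\le t$ be the time at which the reply $\ell_t$ was created. If this reply is heavy, then $\langle\nabla\ell_t,w\rangle\ge\operatorname{wt}(\ell_t)/D\ge1$.

If it is light, write $\ell_t=A_\tau+s_\tau$ as in (6), and put $j=j(\tau)$. By (8),

$$A_\tau(x_t)+\langle s_\tau,x_t\rangle=U(x_t)\ge O_{\mathrm{root}}(x_t)+\langle s_\tau,x_t\rangle.$$

Thus $A_\tau(x_t)=O_{\mathrm{root}}(x_t)$. By (5) and (7), the cell $j$ is visible at $y_i$. There are three cases.

- **The cell $j$ lies in $J$ and is closed.** Then $A_\tau$ contains $z_j$ with coefficient at least $1$, so $\langle\nabla\ell_t,w_j\rangle\ge1$.
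- **The cell $j$ lies in $J$ and is open.** Then $\tau$ is stored in $j$ and $s_\tau$ contains the term $e_\tau$. Again $\langle\nabla\ell_t,w_j\rangle\ge1$.
- **The cell $j$ does not lie in $J$.** Then $j$ has a spent ancestor $v$ and is not an own cell of $v$. Let $v'$ be the node at which the path from $v$ to $j$ first takes a middle step. The own cells of $v'$ lie in $J$. Claim 3 with $a=0$, applied to $v'$ and then to its middle child, gives $\omega_J(A_\tau)\ge1/2$.

In each case $\langle\nabla\ell_t,w\rangle\ge1$. This proves Lemma 5. ∎

## E Proofs of Theorem 3, Corollary 1 and Proposition 1

**Proof of Theorem 3.** Put $n=N_f+1$. We may assume that $n\le\Lambda$ and $C_0\ge1$. We may also assume that $\nu\ge4C_0$, since otherwise the claim holds for large $C$. Take

$$m=\lfloor B\nu\rfloor+1\le2B\nu,\qquad D=\lceil2^{13}C_0B\rceil,$$

and let $\Gamma$ be as in Lemma 5.

If $m<\Gamma n$, then $\nu<\Gamma n$. Otherwise Lemma 5 supplies an oracle with

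$$C_0(1+GW)^2\le2C_0+\frac{2^{11}C_0m}D\le\nu,\qquad\frac W\rho\le4\Gamma n^{3/2}.$$

Since $N_f\le n$ and $N_g<m$, Lemma 4 then forces $\kappa<4C_0\Gamma n^{3/2}\ln(3n)$.

In both cases $\Lambda\le n(D+\ln n)^{O(D)}$. Using $D=O(B)$ and $n\le\Lambda$, we obtain $\Lambda\le n(2B+\ln\Lambda)^{CB}$. ∎

**Proof of Corollary 1.** Here $\Lambda=\kappa^{2/3}$. Part 1 combines Theorem 3 with Theorem 2 for $S=1$.

For part 2, put $B=\max\{1,N_g/\nu\}$. Theorem 3 gives $CB\ln(2B+\ln\kappa)\ge\gamma\ln\kappa-\ln2$. For large $\kappa$, this implies $B\ge c_\gamma\ln\kappa/\ln\ln\kappa$.

Part 3 is Theorem 2 with $S=\lceil\log_2\kappa\rceil$. ∎

**Proof of Proposition 1.** Put $n=N_f+1$ and $m=N_g+1$. In the proof of Lemma 4, the radius $\rho$ affects only the Hessian bound in (4). That bound is no longer required, so $\rho$ may be chosen after the play. The gradient bound in (4) reads $\|\nabla p\|=O(\sqrt{\mu\varepsilon})$.

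Use the classical oracle. If some earlier reply is at least $1$ at $x_t$, it repeats the largest one there. Otherwise it replies $1+\langle e_t,\cdot\rangle$ with a fresh unit vector $e_t$. Property (a) holds with $G=1$.

Take $\rho$ smaller than half the least distance between the points $x_t$. Then the $n$ balls contain at most $n$ queries. The sum of the distinct slopes returned at these queries gives (b) with $W=\sqrt n$.

The proof of Lemma 4 now shows that the method fails unless $\nu<C_0(1+\sqrt n)^2\le4C_0n$. ∎
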